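\documentclass[a4paper, reqno, 10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\pools}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title[Past-aware selection beyond submodularity]{Past-aware selection beyond submodularity:\\ approximation guarantees for complex contagion, Max CSP and Label Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider one-round influence maximization in $K$-complex contagion, where the $n$ candidate seeds are divided into communities with separate budgets. The problem is not submodular, and it contains Max $K$-CSP and Label Cover. Selection by past-aware game-theoretic centrality, which averages marginal contributions over uniformly random completions, can lose a factor of order~$n$. We show that the same principle has worst-case guarantees once the completions are drawn from a suitable polynomial family of \emph{pools}. For every fixed $\eps>0$, we obtain in polynomial time a factor $O(n^{2-\sqrt3+\eps})$ for $K=2$, and $O(n^{(K-1)/4+1/12+\eps})$ for each fixed $K\ge3$. Under the hypergraph Dense vs Random conjecture, no exponent below $(K-1)/4$ is possible. As consequences, the worst-case exponent for Max 2-CSP falls from $1/3$ to $0.268$, and that for satisfiable Label Cover falls from about $0.233$ to $1/5+\eps$.
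\end{abstract}

\maketitle

\section{Introduction}

In a \emph{complex contagion}, a node adopts a behavior only when $K\ge2$ of its neighbors have done so~\cite{CM07}. A seed is then worthless without suitable partners, and the classical guarantee of the greedy algorithm for submodular functions~\cite{NWF78} does not apply. Zigliotto~\cite{Zig25} proposed to anticipate these partners through \emph{past-aware game-theoretic centrality} (PAGTC): the next seed is the one with the largest expected marginal contribution to a uniformly random completion of the seeds chosen so far. The rule performs well in experiments on one-round influence, and \cite{Zig25} asks for approximation guarantees in such non-submodular settings.

We study this question when the candidate seeds are divided into communities, each with its own budget. A single community gives the cardinality constraint of~\cite{Zig25}. At the other extreme, choosing one seed per community amounts to choosing one value per variable, and the problem contains every constraint satisfaction problem of arity~$K$ (Max $K$-CSP). In particular, it contains Label Cover, the usual starting point for hardness of approximation. Throughout, $n$ is the number of candidates, which for a CSP is the number of variable--value pairs.

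The expected limits for these problems come from the \emph{log-density method}, introduced by Bhaskara et al.~\cite{BCCFV10} to approximate the densest subgraph of given size within $n^{1/4+\eps}$. It predicts the exponent $(K-1)/4$ for hypergraphs~\cite{CDM17,CM18}, and the exponents $1/4$ for Max 2-CSP and $3-2\sqrt2\approx0.172$ for Label Cover~\cite{CMMV17}. Chlamt\'a\v c, Manurangsi, Moshkovitz and Vijayaraghavan~\cite{CMMV17} attained the last two on semi-random instances. In the worst case, the best factor we know of for Max 2-CSP is the $O(n^{1/3})$ of Charikar, Hajiaghayi and Karloff~\cite{CHK11}. For satisfiable Label Cover, the exponent $1/4$ of Manurangsi and Moshkovitz~\cite{MM17} was lowered to about $0.233$ in~\cite{CMMV17}.

PAGTC with uniform completions can lose a factor of order $n$ (Example~\ref{x:fail}). We show that, with other distributions of completions, past-aware selection improves on both of these worst-case records. Our main result (Theorem~\ref{t:main}) is a polynomial-time $O(n^{\omega_K+\eps})$-approximation for one-round influence under arbitrary community budgets, where
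\begin{equation}\label{e:omega}
\omega_2=2-\sqrt3<0.268,\qquad \omega_K=\frac{K-1}4+\frac1{12}\quad(K\ge3).
\end{equation}
The same factor follows for Max $K$-CSP (Theorem~\ref{t:csp}). For $K=2$, this closes more than three quarters of the gap between $1/3$ and $1/4$. On satisfiable Label Cover, the algorithm achieves $O(n^{1/5+\eps})$ (Theorem~\ref{t:lc}).

The completions are drawn from \emph{pools}, obtained by taking neighborhoods and intersections a bounded number of times. These operations are the backbone and hair steps of~\cite{BCCFV10}, and our sampling rates follow the idea of faithful rounding in~\cite{CDK12}. The new ingredient is the analysis. The analysis of~\cite{BCCFV10} stops at a small dense set and takes all of it. This is not possible under community budgets, since that set may contain many values of each variable. We instead let a parameter $p$ grow from $0$ to $1$, and follow nested pools $E$ that maximize $|F|/|E|^p$, where $F$ is the part of the optimum retained by $E$. Chains of parametric maximizers are familiar from the Harder--Narasimhan filtration~\cite{HN75}. Along our chain, each pool that fails to give a good partial solution yields an inequality, and an average of these inequalities bounds the approximation exponent.

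Section~\ref{s:pools} defines the problem, the pools and the selection rule. Section~\ref{s:max} presents the algorithm and proves its guarantee. Section~\ref{s:apps} treats Max CSP and Label Cover, and Section~\ref{s:conclusions} discusses what remains open.

\subsection{Notation}

The threshold $K\ge2$ is fixed. Constants in $O(\cdot)$ depend only on $K$, except in approximation factors, where they may also depend on $\eps$. We write $a^+=\max\{a,0\}$ and $f(x|S)=f(S\cup\{x\})-f(S)$.

Let $E$ be a finite nonempty set of tuples. We write $E_J$ for its projection onto a set $J$ of coordinates. For $J\subseteq J'$, we write $\Delta_E(J'|J)$ for the largest number of elements of $E_{J'}$ with the same projection onto $J$. In particular, $\Delta_E(J|\varnothing)=|E_J|$. Finally, we assume $n\ge2$ and set
\[
L=4^{\lceil\sqrt{\log_2 n}\,\rceil}=n^{O(1/\sqrt{\log n})}.
\]

\section{Past-Aware Selection from Pools}\label{s:pools}

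\subsection{Contagion with community budgets}

Let $V$ be a set of $n$ \emph{candidates}, partitioned into communities $V_1,\dots,V_m$ with integer budgets $1\le r_i\le|V_i|$. Let $U$ be a set of at most $n^K$ \emph{targets}. Each target $u$ has a weight $w_u\ge0$ and a neighborhood $N(u)\subseteq V$, and it is \emph{activated} by $S\subseteq V$ if $|N(u)\cap S|\ge K$. We consider the problem
\begin{equation}\label{e:problem}
\max\bigl\{f(S):|S\cap V_i|\le r_i\text{ for all }i\bigr\},\qquad
f(S)=\sum_{u:\,|N(u)\cap S|\ge K}w_u .
\end{equation}
On a graph, we may take $U=V$ and unit weights. The one-round influence $f_K$ of~\cite{Zig25} counts the nodes that are seeds or are activated, so that
\[
\max\{|S|,f(S)\}\le f_K(S)\le |S|+f(S).
\]
Hence a factor $R$ for~\eqref{e:problem} gives a factor $R+1$ for $f_K$, after filling any unused budget.

\begin{example}\label{x:fail}
Take the complete bipartite graph with two hubs and $t=n-2\ge3$ leaves, with $K=2$ and a single budget $r=2$. The first PAGTC score of a node $x$ is the average of $f_2(x|\{y\})$ over $y\ne x$. It equals $(2t+1)/(t+1)$ for a hub and $(3t-1)/(t+1)$ for a leaf. The rule therefore picks a leaf, and then a second leaf, for an influence of $4$. The two hubs have influence $n$.
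\end{example}

Most of our work concerns the following special case, to which~\eqref{e:problem} will be reduced.

\begin{definition}
An instance is \emph{partite} if all weights and budgets equal $1$ and each community, now called a \emph{cell}, is assigned a \emph{side} in $\{1,\dots,K\}$. A \emph{witness} is a tuple
\[
(u,x_1,\dots,x_K,\bar x_1,\dots,\bar x_K),
\]
where $u$ is a target, $\bar x_j$ is a cell on side $j$, and $x_j\in N(u)\cap\bar x_j$. A set of witnesses is \emph{consistent} if their targets are distinct and together they use at most one candidate from each cell.
\end{definition}

The sides play no role in the definition of $f$. For partite instances, we only require at most $n$ candidates and at most $n^K$ targets, so there are at most $n^{2K}$ witnesses.

\subsection{Definition of pools}

A nonempty set $E$ of witnesses is \emph{uniform} if
\[
\Delta_E(J'|J)\le L\,|E_{J'}|/|E_J|\qquad\text{for all }J\subseteq J'.
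\]
Partitions into uniform parts were studied by Alon et al.~\cite{ANSTV07}. We need only a weak version of their result.

\begin{lemma}\label{l:uniform}
Every nonempty set of witnesses can be partitioned in polynomial time into $L^{O(1)}$ uniform parts.
\end{lemma}
\begin{proof}
Suppose that $E$ violates the condition for $J\subseteq J'$. Split $E$ according to whether the projection onto $J$ has more than $\Delta_E(J'|J)/\sqrt L$ extensions in $E_{J'}$. In the part with few extensions, $\Delta(J'|J)$ has dropped by a factor $\sqrt L$. The other part has at most $\sqrt L\,|E_{J'}|/\Delta_E(J'|J)<|E_J|/\sqrt L$ projections onto $J$, so $\Delta(J|\varnothing)$ has dropped by the same factor. None of the quantities $\Delta$ can increase, and their product lies between $1$ and $n^{O(1)}$. Recursive splitting therefore stops at depth $O(\sqrt{\log n})$.
\end{proof}

By the \emph{parts} of a set of witnesses we mean those produced by this procedure.

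\begin{definition}
The family $\pools_0$ consists of the parts of the set of all witnesses, together with all sets consisting of one witness. The family $\pools_{t+1}$ consists of $\pools_t$ and the parts of all nonempty sets
\begin{equation}\label{e:restrict}
\{e\in E: x_j(e)\in E'_{x_j}\},\qquad E,E'\in\pools_t,\quad 1\le j\le K.
\end{equation}
The members of these families are called \emph{pools}.
\end{definition}

Every pool is uniform. Since $|\pools_{t+1}|\le L^{O(1)}|\pools_t|^2$, the family $\pools_t$ can be listed in polynomial time for each fixed $t$.

\subsection{Selection within a pool}

Fix positive integer \emph{prices} $d_1,\dots,d_K$, and let $d(S)$ be the total price of $S$ when a candidate on side $j$ costs $d_j$. The \emph{efficiency} of a nonempty set $S$ is $f(S)/d(S)$.

A vector $q$ of $K$ positive integers is \emph{admissible} for a pool $E$ if, for each $j$, no cell contains more than $q_j$ elements of $E_{x_j}$. It defines a random feasible set $\bm R$: independently, every cell on side $j$ selects at most one candidate, each of its elements of $E_{x_j}$ having probability $1/q_j$. Put $\xi=\E f(\bm R)/(2\,\E d(\bm R))$.

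We build a set $S$ by visiting the cells in order. At a cell on side $j$, let $\bm R'$ be the part of $\bm R$ in the later cells. We score the elements $x\in E_{x_j}$ of the current cell by
\begin{equation}\label{e:score}
\phi(x|S)=\E\bigl[f(x|S\cup\bm R')\bigr],
\end{equation}
and add a best one to $S$ if its score exceeds $\xi d_j$. This is the PAGTC rule, with the uniform completion replaced by $\bm R'$. The scores can be computed exactly in polynomial time, because the number of neighbors of a target in $\bm R'$ is a sum of independent Bernoulli variables. We call the final set the \emph{block} of $(E,q)$.

\begin{lemma}\label{l:block}
The block of $(E,q)$ is nonempty and feasible, and its efficiency is at least
\[
L^{-O(1)}\,\frac{\min\bigl\{|E_u|,\ |E|/(q_1\cdots q_K)\bigr\}}{\sum_j d_j|E_{x_j}|/q_j}.
\]
\end{lemma}
\begin{proof}
The rule is the method of conditional expectations applied to $f(\bm R)-\xi d(\bm R)$, whose mean is positive. Hence $f(S)>\xi d(S)$. The denominator in the statement is $\E d(\bm R)$, so it remains to bound $\E f(\bm R)$.

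For a target $v\in E_u$, let $N_j(v)$ be the set of candidates on side $j$ that occur in its witnesses in $E$, and let $D_j=\max_v|N_j(v)|$.

Suppose first that $D_j/q_j\ge16KL$ for some $j$. By uniformity, the average of $|N_j(v)|$ is at least $D_j/L$. Thus at least $|E_u|/(2L)$ targets satisfy $|N_j(v)|\ge D_j/(2L)$. For each of them, $|N_j(v)\cap\bm R|$ is a sum of independent Bernoulli variables with mean at least $8K$. By Chebyshev's inequality, it is at least $K$ with probability at least $1/2$. Therefore $\E f(\bm R)\ge|E_u|/(4L)$.

Otherwise, let $Z_v$ count the witnesses of $v$ in $E$ whose candidates all lie in $\bm R$. Given that a particular witness is counted, the sides remain independent, and $|N_j(v)\cap\bm R|$ has mean at most $1+D_j/q_j$. Hence $\E Z_v^2\le(1+16KL)^K\,\E Z_v$, and
\[
\E f(\bm R)\ge\sum_{v\in E_u}\frac{(\E Z_v)^2}{\E Z_v^2}\ge\frac{|E|}{(1+16KL)^K\,q_1\cdots q_K}.\qedhere
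\]
\end{proof}

\section{Budget-Constrained Influence Maximization}\label{s:max}

\subsection{The algorithm}

As is customary for dense subgraph problems, we assemble the solution from efficient pieces. Algorithm~\ref{a:main} runs in polynomial time for every fixed $T$.

\begin{algorithm}
\caption{Past-aware selection from pools, for a partite instance.}\label{a:main}
\begin{algorithmic}
\For{$d\in\{1,\dots,n^K\}^K$}
\State $S_d\gets\varnothing$; \ $I\gets$ the input instance
\While{$I$ has a witness}
\State compute the family $\pools_T$ of $I$
\State compute the block of $(E,q)$ for all $E\in\pools_T$ and admissible $q\in\{1,\dots,Ln\}^K$
\State $B\gets$ a block of largest efficiency in $I$; \ $S_d\gets S_d\cup B$
\State delete from $I$ the cells that meet $B$ and the targets activated by $B$
\EndWhile
\EndFor
\State\Return a set $S_d$ with the largest value of $f$
\end{algorithmic}
\end{algorithm}

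Its analysis rests on the following statement, proved in Sections~\ref{s:states}--\ref{s:bounds}. The exponent $\omega_K$ is defined in~\eqref{e:omega}.

\begin{proposition}\label{p:efficient}
For every $\eps>0$, there are $T$ and $n_0$ with the following property. Let $n\ge n_0$, and suppose that the current instance has a nonempty consistent set $F^*$ with
\begin{equation}\label{e:prices}
d_j\,|F^*_{x_j}|\le2L\,|F^*|\qquad(1\le j\le K).
\end{equation}
Then the block chosen by Algorithm~\ref{a:main} has efficiency at least $n^{-\omega_K-\eps}$.
\end{proposition}

\begin{theorem}\label{t:main}
For fixed $K\ge2$ and $\eps>0$, a randomized polynomial-time algorithm finds a feasible solution of Problem~\eqref{e:problem} whose expected value is within a factor $O(n^{\omega_K+\eps})$ of the optimum.
\end{theorem}
\begin{proof}
Instances with $n<n_0$ are solved by enumeration. Factors $L^{O(1)}$ and $\log n$ will be absorbed by adjusting $\eps$.

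Consider first a partite instance. Let $H$ be the largest part of a largest consistent set. We follow the run in which $d_j$ is the largest number of witnesses of $H$ that share a candidate on side $j$. By uniformity, $d_j|H_{x_j}|\le L|H|$. Deleting a cell on side $j$ destroys at most $d_j$ witnesses of $H$, and deleting a target destroys at most one.

Let $v\le f(S_d)$ be the number of targets deleted so far. As long as $d(S_d)+v<|H|/2$, the surviving witnesses of $H$ form a set $F^*$ satisfying~\eqref{e:prices}. The loop then continues, and Proposition~\ref{p:efficient} applies to the next block. When $d(S_d)+v$ first reaches $|H|/2$, we thus have $v\ge n^{-\omega_K-\eps}d(S_d)$, and so
\[
f(S_d)\ge n^{-\omega_K-\eps}\,|H|/4.
\]
Here $|H|$ is within a factor $L^{O(1)}$ of the largest size of a consistent set.

For a general instance, discard the targets that no feasible set activates, namely those with $\sum_i\min\{r_i,|N(u)\cap V_i|\}<K$. If the optimum is positive, it is at least the largest remaining weight $W$. The targets lighter than $W/(2n^K)$ then account for at most half of it. The others fall into $O(\log n)$ classes, in each of which the weights differ by a factor of at most $2$. We treat each class separately, with unit weights, and keep the best answer.

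Split each community $V_i$ into $r_i$ cells by assigning its candidates independently and uniformly, and give each cell an independent uniform side. A feasible set of this partite instance is feasible for the original one. Let $S^*$ be optimal, and fix $K$ neighbors in $S^*$ for each target that $S^*$ activates. If $k\ge1$ of these neighbors lie in $V_i$, they land in distinct cells with probability at least $k!/k^k\ge e^{-k}$. The other elements of $S^*\cap V_i$ avoid those cells with probability at least $(1-k/r_i)^{r_i-k}\ge e^{-k}$, where $0^0=1$. The $K$ cells receive distinct sides with probability at least $e^{-K}$. The targets for which all these events occur yield a consistent set, whose expected size is at least $e^{-3K}f(S^*)$. Running Algorithm~\ref{a:main} completes the proof.
\end{proof}

\begin{remark}\label{r:lower}
With one community and $|N(u)|=K$ for all $u$, Problem~\eqref{e:problem} is the densest $r$-subhypergraph problem. Take $r=\sqrt n$ and a random $K$-uniform hypergraph with edge probability $r^{-(K-1)}$. By a Chernoff bound and a union bound, with high probability every $r$-set spans $O(r\log n)$ edges. The hypergraph Dense vs Random conjecture~\cite[Conj.~1.5]{CDM17} implies that, for small fixed $\delta>0$, no polynomial-time algorithm distinguishes it from a hypergraph in which some $r$-set spans $r^{(K+1)/2-\delta}$ edges. Under this conjecture, $\omega_K$ cannot be replaced by any number below $(K-1)/4$. Matching Sherali--Adams gaps are known~\cite[Cor.~6]{CM18}.

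In this special case, the exponent $1/4$ of~\cite{BCCFV10} remains better than $\omega_2$, while $\omega_3=7/12$ is below the exponent $0.698$ of~\cite{CDKKR16}. For unweighted graphs with $U=V$, a factor $n$ is trivial, so there Theorem~\ref{t:main} is informative for $K\le4$.
\end{remark}

\subsection{States}\label{s:states}

Fix an instance, prices and a set $F^*$ as in Proposition~\ref{p:efficient}. Let $M$ be a large integer, let $T=5KM^{2M}$, and let $n^{-\rho}$ be the efficiency of the chosen block. We will prove $\rho\le\omega_K+O(1/M)$, and we may assume $\rho>1/5$.

We write $a\lesssim b$ for $a\le b+O(1/\sqrt{\log n})$, and $a\approx b$ when $a\lesssim b\lesssim a$. We take $n$ so large that $1/\sqrt{\log n}\le M^{-2}$.

A nonempty set $F$ of witnesses is \emph{regular} if, for every set $J$ of coordinates, the sizes of the nonempty fibers of $F\to F_J$ differ by a factor of at most $4^{K+1}L$. Every nonempty set of witnesses has a regular subset containing a fraction $L^{-O(1)}$ of it. Indeed, take its largest part $H$, and repeatedly delete any fiber over any $J$ with fewer than $|H|/(4^{K+1}|H_J|)$ remaining elements. There are $2^{2K+1}$ sets $J$, so at least half of $H$ survives. Uniformity of $H$ bounds the surviving fibers from above.

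\begin{definition}
A \emph{state} is a triple $s=(E,F,t)$, where $E\in\pools_t$ and $F$ is a regular subset of $E\cap F^*$. Its \emph{level} is $t(s)=t$. A state $s'=(E',F',t')$ \emph{refines} $s$, written $s'\preceq s$, if $E'\subseteq E$, $F'\subseteq F$ and $t'\ge t$. We set
\[
C(s)=\log_n|E|,\quad C_j(s)=\log_n|E_{x_j}|,\quad c(s)=\log_n|F|,\quad c_j(s)=\log_n|F_{x_j}|.
\]
\end{definition}

States are used only in the analysis. Every state has a \emph{singleton refinement} $(\{e\},\{e\},t)$, with $e\in F$. Since a candidate on side $j$ lies in at most $L|E|/|E_{x_j}|$ witnesses of $E$, we have
\begin{equation}\label{e:degrees}
c(s')-c_j(s')\lesssim C(s')-C_j(s')\lesssim C(s)-C_j(s)\qquad\text{for }s'\preceq s.
\end{equation}

The next lemma keeps what a refinement has achieved on one side, and forgets the rest.

\begin{lemma}\label{l:restrict}
For $s'\preceq s$ and a side $j$, there is a state $s''\preceq s$ of level $t(s')+1$ such that
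\begin{align*}
c_j(s'')&\approx c_j(s'), & c(s'')&\approx c_j(s')+c(s)-c_j(s),\\
C_j(s'')&\le C_j(s'), & C(s'')&\lesssim C_j(s')+C(s)-C_j(s).
\end{align*}
\end{lemma}
\begin{proof}
Let $H=\{e\in F:x_j(e)\in F'_{x_j}\}$. Since $F$ is regular, $\log_n|H|\approx c_j(s')+c(s)-c_j(s)$. The set $H$ is contained in~\eqref{e:restrict}. Let $E''$ be the part of~\eqref{e:restrict} with the most elements of $H$, and let $F''$ be a largest regular subset of $E''\cap H$. Then $|F''|\ge L^{-O(1)}|H|$, which gives the estimate for $c(s'')$. We have $c_j(s'')\le c_j(s')$. The reverse estimate holds because the fibers of $F''$ over $x_j$ are no larger than those of $F$. The bounds on $C_j(s'')$ and $C(s'')$ follow from $E''_{x_j}\subseteq E'_{x_j}$ and~\eqref{e:degrees}.
\end{proof}

We call $s''$ the \emph{restriction of $s$ by $s'$ on side $j$}.

Choose the part of the set of all witnesses that contains the most elements of $F^*$, and a largest regular subset of these elements. This gives a state $s_0$ of level $0$ with $c(s_0)\approx\log_n|F^*|$. For $s\preceq s_0$, define
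\begin{align*}
\alpha_j(s)&=\bigl(c(s_0)-c_j(s_0)\bigr)-\bigl(c(s)-c_j(s)\bigr),\\
\gamma(s)&=\sum_{j=1}^K\bigl(C_j(s)-c_j(s)\bigr)-\bigl(C(s)-c(s)\bigr).
\end{align*}
The first quantity measures the degree that the optimum has lost on side $j$. The second measures how much denser $F$ is than $E$. Together they control the efficiency.

\begin{lemma}\label{l:round}
Every state $s\preceq s_0$ of level at most $T$ satisfies $\rho\lesssim\gamma(s)^++\max_j\alpha_j(s)$.
\end{lemma}
\begin{proof}
Let $s=(E,F,t)$. As $F$ is consistent, $|E_{\bar x_j}|\ge|F_{x_j}|$ and $|E_u|\ge|F|$. By uniformity, a cell contains at most $L|E_{x_j}|/|E_{\bar x_j}|$ elements of $E_{x_j}$. Hence the integers $q_j=\lceil L|E_{x_j}|/|F_{x_j}|\rceil\le Ln$ are admissible, and $\log_nq_j\approx C_j(s)-c_j(s)$.

In Lemma~\ref{l:block}, the base-$n$ logarithm of the numerator is then $\gtrsim c(s)-\gamma(s)^+$. The denominator is at most $\sum_jd_j|F_{x_j}|$. By~\eqref{e:prices}, $\log_nd_j\lesssim c(s_0)-c_j(s_0)$, so the logarithm of the denominator is $\lesssim c(s)+\max_j\alpha_j(s)$.
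\end{proof}

\subsection{A chain of pools}\label{s:chain}

Put $p_i=i/M$ and $\eta_i=M^{2(i-M)}$. For $i=1,\dots,M-1$, let $s_i$ maximize
\begin{equation}\label{e:potential}
c(s)-p_i\,C(s)-\eta_i\,t(s)
\end{equation}
over all $s\preceq s_{i-1}$, of any level. The maximum exists, because there are finitely many pairs $(E,F)$. The last term serves only to keep the levels bounded. Let $s_M$ be a singleton refinement of $s_{M-1}$, so that $\gamma(s_M)=0$.

We record how the pools shrink. For $1\le l\le M$, let
\[
b_{j,l}=C_j(s_{l-1})-C_j(s_l),\qquad
b_l=\max\bigl\{C(s_{l-1})-C(s_l),\,b_{1,l},\dots,b_{K,l}\bigr\}.
\]
Then $b_{j,l}\ge0$ and $\sum_lb_{j,l}\le1$. By~\eqref{e:degrees}, $b_l\approx C(s_{l-1})-C(s_l)$. Finally, set
\[
a_{j,l}=b_l-b_{j,l}\ge0,\qquad \tau_l=\sum_{j=1}^Kb_{j,l}-b_l,\qquad A_{j,i}=\sum_{l=1}^ip_l\,a_{j,l}.
\]
The numbers $\tau_l$ may have either sign.

\begin{lemma}\label{l:chain}
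All states $s_i$ have level at most $T-2$. If $0\le i<M$ and $s\preceq s_i$ has level at most $t(s_{i+1})+2$, then for every side $j$,
\begin{equation}\label{e:stable}
c_j(s)-p_iC_j(s)\le c_j(s_i)-p_iC_j(s_i)+O(M^{-2}).
\end{equation}
Moreover, for $0\le i\le h\le M$,
\begin{align}
\alpha_j(s_i)&\le A_{j,i}+O(1/M),\label{e:alpha}\\
\gamma(s_i)&\le\gamma(s_h)+\sum_{l=i+1}^h(1-p_l)\tau_l+O(1/M).\label{e:gamma}
\end{align}
\end{lemma}
\begin{proof}
Comparing $s_l$ with $s_{l-1}$ in~\eqref{e:potential} gives, for $l<M$,
\begin{equation}\label{e:drop}
c(s_{l-1})-c(s_l)+\eta_l\bigl(t(s_l)-t(s_{l-1})\bigr)\le p_l\,b_l\le2K.
\end{equation}
This also holds for $l=M$, because $c\le C$ and $p_M=1$. Both differences on the left are nonnegative. Hence $t(s_l)-t(s_{l-1})\le2K/\eta_l$, and summing bounds the levels.

For $i=0$, inequality~\eqref{e:stable} is trivial. For $i\ge1$, let $s''$ be the restriction of $s_i$ by $s$ on side $j$. It was a competitor of $s_i$ in~\eqref{e:potential}, so
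\[
\bigl(c(s'')-p_iC(s'')\bigr)-\bigl(c(s_i)-p_iC(s_i)\bigr)\le\eta_i\,(2K/\eta_{i+1}+3)=O(M^{-2}).
\]
By Lemma~\ref{l:restrict}, the left side is $\gtrsim\bigl(c_j(s)-p_iC_j(s)\bigr)-\bigl(c_j(s_i)-p_iC_j(s_i)\bigr)$. This proves~\eqref{e:stable}.

From~\eqref{e:drop}, and from~\eqref{e:stable} with $i=l-1$ and $s=s_l$, we obtain
\[
c(s_{l-1})-c(s_l)\le p_lb_l,\qquad
c_j(s_{l-1})-c_j(s_l)\ge p_lb_{j,l}-\frac{b_{j,l}}M-O(M^{-2}).
\]
Substituting into the definitions of $\alpha_j$ and $\gamma$ yields
\begin{align*}
\alpha_j(s_l)-\alpha_j(s_{l-1})&\le p_la_{j,l}+b_{j,l}/M+O(M^{-2}),\\
\gamma(s_{l-1})-\gamma(s_l)&\le(1-p_l)\tau_l+\textstyle\sum_jb_{j,l}/M+O(M^{-2}).
\end{align*}
Summing over $l$ and using $\sum_lb_{j,l}\le1$ gives~\eqref{e:alpha} and~\eqref{e:gamma}.
\end{proof}

\subsection{Approximation bounds}\label{s:bounds}

The case $K=2$ uses one elementary inequality.

\begin{lemma}\label{l:sqrt3}
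Let $\lambda_1,\lambda_2$ be nonnegative, nonincreasing step functions on a bounded interval, with $\Lambda=\max\{\lambda_1,\lambda_2\}>0$. For some $j$, the mean of $\lambda_j+1/\Lambda$ is at least $\sqrt3$.
\end{lemma}
\begin{proof}
The pair of means lies in the convex hull of the finitely many values of $(\lambda_1+1/\Lambda,\lambda_2+1/\Lambda)$. On this polygon, the larger coordinate attains its minimum on the boundary. It therefore suffices to consider a convex combination of two values, arising from pairs $(\lambda_1,\lambda_2)=(x,y)$ and $(x',y')$ with $x\le x'$ and $y\le y'$.

If the same coordinate is largest in both pairs, the corresponding mean is at least $2$. Otherwise, by symmetry, we may assume $x\le y\le y'\le x'$. If $y\le1/2$, then both $x+1/y$ and $x'+1/x'$ are at least $2$. If $y>1/2$, give the two coordinates the weights $\nu=1/(4y^2)$ and $1-\nu$. Since $\nu x'+1/x'\ge2\sqrt\nu=1/y$, both
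\[
\nu x+(1-\nu)y+\frac1y\qquad\text{and}\qquad \nu x'+(1-\nu)y'+\frac1{x'}
\]
are at least $(1-\nu)y+1/y=y+3/(4y)\ge\sqrt3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:efficient}]
Let $A_i=\max_jA_{j,i}$ and $\Gamma_i=\sum_{l=i+1}^M(1-p_l)\tau_l$. By Lemmas~\ref{l:round} and~\ref{l:chain}, there is a number $\rho'$ with $\rho-O(1/M)\le\rho'\le\rho$ and $\rho'\le A_i+\Gamma_i^+$ for all $i$. For large $M$, it is positive.

Let $h$ be the first index with $\Gamma_h\le0$. Since $A_0=0$ and $\Gamma_{M-1}=0$, we have $1\le h\le M-1$. Put
\[
X_i=\Gamma_i-\Gamma_h=\sum_{l=i+1}^h(1-p_l)\tau_l.
\]
Then $X_i\ge\Gamma_i^+$ for $i\le h$, and so
\begin{equation}\label{e:key}
X_i\ge(\rho'-A_i)^+\quad(0\le i\le h),\qquad X_h=0.
\end{equation}

\smallskip
\emph{General $K$.} Define the nondecreasing sequence
\[
\kappa_i=\max_j\sum_{j'\ne j}\sum_{l=1}^ip_lb_{j',l}=A_i+\sum_{l=1}^ip_l\tau_l.
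\]
By~\eqref{e:key}, applied at the index $\min\{i,h\}$, every $i\in\{0,\dots,M-1\}$ satisfies
\[
\rho'\le\kappa_i+\sum_{i<l\le h}(1-p_l)\tau_l-\sum_{l\le\min\{i,h\}}p_l\tau_l.
\]
Average these $M$ inequalities. A fraction $p_l$ of the indices satisfies $i<l$, so the coefficient of $\tau_l$ is $p_l(1-p_l)-(1-p_l)p_l=0$. Thus
\begin{equation}\label{e:average}
\rho'\le\frac1M\sum_{i=0}^{M-1}\kappa_i.
\end{equation}
The right side is convex and nondecreasing in the variables $b_{j,l}$. Under the constraints $b_{j,l}\ge0$ and $\sum_lb_{j,l}\le1$, it is maximized when each side $j$ puts mass $1$ on a single index $l_j$. Let $\theta_1\le\dots\le\theta_K$ be the numbers $p_{l_j}$ in increasing order. The right side then equals
\begin{align*}
\sum_{j=1}^K\theta_j(1-\theta_j)-\theta_1(1-\theta_K)
&\le\frac{K-2}4+\theta_1(\theta_K-\theta_1)+\theta_K(1-\theta_K)\\
&\le\frac{K-2}4+\theta_K-\frac34\theta_K^2\le\frac{K-2}4+\frac13.
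\end{align*}
This proves $\rho\le\omega_K+O(1/M)$ for $K\ge3$.

\smallskip
\emph{The case $K=2$.} Let $\{j,j'\}=\{1,2\}$. We first show that
\begin{equation}\label{e:star}
C_{j'}(s)\gtrsim\rho-\alpha_j(s)\qquad\text{for all }s\preceq s_0.
\end{equation}
Write $s_0=(E_0,F_0,0)$, and let $n^\mu$ be the largest number of witnesses of $F_0$ with the same pair $(x_1,x_2)$. Let $s'$ be the restriction of $s_0$ by a singleton on side $j'$. Then $C_{j'}(s')=c_{j'}(s')=0$ and $\alpha_{j'}(s')\approx0$, and~\eqref{e:degrees} gives $\gamma(s')\lesssim0$. Lemma~\ref{l:round} therefore implies $\rho\lesssim\alpha_j(s')$.

By regularity of $F_0$, and up to factors $L^{O(1)}$, the single candidate of $s'$ on side $j'$ lies in $n^{c(s')}$ witnesses of $F_0$ and shares $n^\mu$ of them with each of its partners. Hence $c_j(s')\lesssim c(s')-\mu$, and so $\rho\lesssim c(s_0)-c_j(s_0)-\mu$. Every $s\preceq s_0$ satisfies $c(s)\le c_j(s)+C_{j'}(s)+\mu$. Adding the last two inequalities gives~\eqref{e:star}.

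For $K=2$ we have $b_{j',l}=\tau_l+a_{j,l}$. Also, $\sum_{l\le h}b_{j',l}+C_{j'}(s_h)\le1$. Together with~\eqref{e:star}, \eqref{e:alpha} and $C_{j'}(s_h)\ge0$, this gives
\begin{equation}\label{e:budget}
\sum_{l=1}^h\tau_l+\sum_{l=1}^ha_{j,l}+(\rho'-A_{j,h})^+\le1+O(1/M)\qquad(j=1,2).
\end{equation}

For $0<z\le\rho'$, let $P_j(z)=p_l$, where $l\le h$ is the first index with $A_{j,l}\ge z$. If there is no such index, let $P_j(z)=1$. Since $A_{j,l}-A_{j,l-1}=p_la_{j,l}$, we have
\[
\sum_{l=1}^ha_{j,l}+(\rho'-A_{j,h})^+\ge\int_0^{\rho'}\frac{dz}{P_j(z)}.
\]
Next, put $Y_i=(\rho'-A_i)^+$. By~\eqref{e:key}, $X_i\ge Y_i$ and $X_h=Y_h=0$. The weights $1/(1-p_l)$ are positive and increasing, so summation by parts gives
\[
\sum_{l=1}^h\tau_l=\sum_{l=1}^h\frac{X_{l-1}-X_l}{1-p_l}\ge\sum_{l=1}^h\frac{Y_{l-1}-Y_l}{1-p_l}
=\int_0^{\rho'}\frac{dz}{1-\min\{P_1(z),P_2(z)\}}.
\]
Set $\lambda_j=1/P_j-1$. These functions satisfy the hypotheses of Lemma~\ref{l:sqrt3}, because $\min\{P_1,P_2\}\le p_h<1$. Now~\eqref{e:budget} implies
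\[
\int_0^{\rho'}\Bigl(2+\lambda_j+\frac1{\max\{\lambda_1,\lambda_2\}}\Bigr)dz\le1+O(1/M)\qquad(j=1,2).
\]
By Lemma~\ref{l:sqrt3}, $(2+\sqrt3)\rho'\le1+O(1/M)$, and hence $\rho\le2-\sqrt3+O(1/M)$. In both cases, we finish by choosing $M$ large in terms of $\eps$.
\end{proof}

\section{Two Applications}\label{s:apps}

\subsection{Constraint satisfaction}

An instance of Max $K$-CSP consists of variables with finite alphabets, and of constraints with nonnegative weights. Each constraint involves at most $K$ variables and is given by its list of satisfying tuples. The goal is an assignment that maximizes the satisfied weight. Here $n$ is the sum of the alphabet sizes.

\begin{theorem}\label{t:csp}
For fixed $K\ge2$ and $\eps>0$, Max $K$-CSP has a randomized polynomial-time $O(n^{\omega_K+\eps})$-approximation. In particular, Max 2-CSP can be approximated within $O(n^{0.268})$.
\end{theorem}
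\begin{proof}
Adding $K$ variables with one value each, we may assume that every constraint involves exactly $K$ distinct variables. Take the variable--value pairs as candidates, with one community of budget $1$ for each variable. For each satisfying tuple of each constraint, create a target with the weight of the constraint, adjacent to the $K$ corresponding candidates. Merge targets with equal neighborhoods by adding their weights, so that at most $n^K$ remain. On complete assignments, $f$ is the satisfied weight, and completing a feasible set cannot decrease $f$. The claim follows from Theorem~\ref{t:main}.
\end{proof}

\subsection{Label Cover}

A Label Cover instance is an unweighted 2-CSP on a simple bipartite graph in which every constraint is a \emph{projection}: each value of the left endpoint is compatible with exactly one value of the right endpoint. For satisfiable instances, the same chain gives a better exponent.

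\begin{theorem}\label{t:lc}
For fixed $\eps>0$, a deterministic polynomial-time algorithm satisfies a fraction $\Omega(n^{-1/5-\eps})$ of the constraints of any satisfiable Label Cover instance.
\end{theorem}
\begin{proof}
Encode the instance as above, without adding variables. Put the left variables on side $1$ and the right variables on side $2$, and run Algorithm~\ref{a:main}. A satisfying assignment gives a consistent set with one witness per constraint. Hence the sets $F^*$ in the proof of Theorem~\ref{t:main} cover a fraction $L^{-O(1)}$ of the constraints. It suffices to show that, for such a set, $\rho\le1/5+O(\delta)$, where $\delta=M^{-1/3}$. We keep the notation of Section~\ref{s:max}, and we already know that $\rho=O(1)$.

\smallskip
\emph{The left degrees stay almost constant.} Put $D=c(s_0)-c_1(s_0)$, and let $E$ be the pool of $s_0$. The size of $E_{\{\bar x_1,\bar x_2\}}$ is at most the number of constraints, whose base-$n$ logarithm is $\approx c(s_0)$. Also, $|E_{\bar x_1}|\ge n^{c_1(s_0)}$. By uniformity, each left cell occurs in $E$ with at most $L^{O(1)}n^D$ right cells. A witness is determined by $(x_1,\bar x_2)$, so $C(s_0)-C_1(s_0)\lesssim D$. By~\eqref{e:degrees},
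\begin{equation}\label{e:projection}
D-\alpha_1(s)=c(s)-c_1(s)\lesssim C(s)-C_1(s)\lesssim D\qquad\text{for }s\preceq s_0.
\end{equation}
Telescoping gives $\sum_{l\le i}a_{1,l}\lesssim\alpha_1(s_i)$. Then~\eqref{e:alpha} implies $\alpha_1(s_i)\le p_i\,\alpha_1(s_i)+O(1/M)$. Therefore $|\alpha_1(s_i)|=O(\delta^2)$ whenever $p_i\le1-\delta$.

Let $h$ be the largest index such that $p_h\le1-\delta$ and $\alpha_2(s_i)<\rho-\delta$ for all $i\le h$. Write $s=s_h$ and $p=p_h$.

\smallskip
\emph{A walk of two steps.} Let $s'$ be the restriction of $s$ by a singleton on side $1$, and let $s''$ be the restriction of $s$ by $s'$ on side $2$. Their levels are at most $t(s)+2$. In this step, all numerical relations hold up to an additive error $O(\delta^2)$.

The witnesses of $s'$ share $x_1$, so they have distinct coordinates $x_2$. Lemma~\ref{l:restrict} and~\eqref{e:projection} give $c_2(s')=C_2(s')=D$, and then
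\begin{gather*}
c_2(s'')=C_2(s'')=D,\\
c(s'')=D+c(s)-c_2(s),\qquad C(s'')\le D+C(s)-C_2(s).
\end{gather*}
Thus $\alpha_2(s'')=\alpha_2(s)<\rho-\delta$. Moreover, $\gamma(s'')\le C_2(s'')-c_2(s'')=0$ by~\eqref{e:degrees}. For large $M$, Lemma~\ref{l:round} forces $\alpha_1(s'')\ge\rho$. Applying~\eqref{e:projection} to $s''$, we get
\[
c_1(s'')=c(s)-c_2(s)+\alpha_1(s''),\qquad C_1(s'')\le C(s)-C_2(s)+\alpha_1(s'').
\]
The first relation implies $C_1(s)\ge c_1(s'')\ge\rho$. Inserting both into~\eqref{e:stable} gives
\[
c_1(s)-pC_1(s)\ge\bigl(c(s)-c_2(s)\bigr)-p\bigl(C(s)-C_2(s)\bigr)+(1-p)\rho.
\]
Rearranging and restoring the errors, we have shown that
\begin{equation}\label{e:twostep}
\begin{aligned}
C_1(s)&\ge\rho-O(\delta^2),\\
\gamma(s)&\le(1-p)\bigl(C_1(s)+C_2(s)-C(s)-\rho\bigr)+O(\delta^2).
\end{aligned}
\end{equation}

\smallskip
\emph{Averaging.} For $i\le h$, both $\alpha_1(s_i)$ and $\alpha_2(s_i)$ are below $\rho-\delta$, so $\gamma(s_i)>0$ by Lemma~\ref{l:round}. The same lemma, together with~\eqref{e:alpha} and~\eqref{e:gamma}, gives
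\[
\rho\le\gamma(s)+\sum_{l=i+1}^h(1-p_l)\tau_l+A_{2,i}+O(\delta)\qquad(0\le i\le h).
\]
By the choice of $h$, either $1-p_{h+1}<\delta$ or $\alpha_2(s_{h+1})\ge\rho-\delta$. In both cases,
\[
(1-p_{h+1})\rho\le(1-p_{h+1})A_{2,h+1}+O(\delta).
\]
Add to this inequality the previous $h+1$, each with weight $1/M$. Since $\tau_l+a_{2,l}=b_{1,l}$, the result is
\[
\rho\le\sum_{l=1}^hp_l(1-p_l)\,b_{1,l}+p_{h+1}\gamma(s)+p_{h+1}(1-p_{h+1})\,a_{2,h+1}+O(\delta).
\]
The sum is at most $(1-C_1(s))/4$. We have $a_{2,h+1}\lesssim C(s)-C_2(s)$. Hence, by~\eqref{e:twostep}, the next two terms total at most
\[
p(1-p)\bigl(C_1(s)-\rho\bigr)+O(\delta)\le\bigl(C_1(s)-\rho\bigr)/4+O(\delta).
\]
We conclude that $\rho\le(1-\rho)/4+O(\delta)$, as required.
\end{proof}

\section{Conclusions and Future Work}\label{s:conclusions}

Selection by expected marginal contribution has worst-case guarantees for one-round complex contagion, provided that the random completions are drawn from suitable pools. The guarantees hold under arbitrary community budgets, and they improve the known exponents for Max 2-CSP and satisfiable Label Cover.

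We have not reached the log-density exponents. The remaining gap is about $0.018$ for $K=2$, $1/12$ for larger $K$, and about $0.028$ for Label Cover. In Theorem~\ref{t:main}, the loss has a single source. If one side attained the maximum in $\kappa_i$ for every $i$, then~\eqref{e:average} would give exactly $(K-1)/4$. Our argument allows that side to change along the chain, and we do not know whether actual instances can exploit this.

The result is also purely theoretical: the running time is polynomial for fixed $\eps$, but its degree grows very fast as $\eps$ decreases. It would be useful to know whether pools of small level already improve on uniform PAGTC in practice, and whether the method extends to several rounds of contagion.

\end{document}
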